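\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\W}{\mathcal{W}_2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\prox}{\operatorname{prox}}

\title{Proximal Langevin Monte Carlo and a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The proximal Unadjusted Langevin Algorithm is a splitting scheme for the Wasserstein gradient flow of the relative entropy. \citet{bernton2018} proved that it converges to this flow, with an explicit error bound, for convex potentials that need not be differentiable. We give a short proof of his theorem, in which three one-step inequalities are added and the result telescopes. The proof also lowers the constant in the bound from $6$ to $2$, and gives convergence from initial distributions of infinite relative entropy.
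\end{abstract}

\section{Introduction}

This paper gives a short proof of the main theorem of \citet[Theorem 4.1]{bernton2018}, which bounds the distance between a proximal Langevin algorithm and the gradient flow that it discretizes. We move the algorithm and the flow in turn. The algorithm takes a step while the flow is held fixed, and then the flow catches up while the algorithm is held fixed. The relative entropy of the new iterate enters the two estimates with opposite signs and cancels. What is left is the splitting error and an increment of the relative entropy of the flow, and these increments telescope.

The setting is that of sampling from a density $\pi=Z^{-1}e^{-V}$, where $V:\R^d\to\R$ is convex and $Z=\int e^{-V}dx<\infty$. For smooth $V$, the Langevin diffusion $dX=-\nabla V(X)\,dt+\sqrt2\,dW$ leaves $\pi$ invariant, and its law follows the gradient flow of the relative entropy in the $2$-Wasserstein metric \citep{jko1998}. Alternating a proximal step for $V$ with the addition of Gaussian noise gives a discretization that also makes sense for non-smooth $V$ \citep{pereyra2016}.

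Bernton's analysis of this algorithm adapts those of \citet{clement2011} and \citet[Chapter 4]{ags2005}. He interpolates a discrete evolution variational inequality (EVI) in time, estimates the residual, and compares two arbitrary step-sizes through a function of two time variables. He then shows that the discrete solutions form a Cauchy sequence, and identifies the limit by passing to the limit in a distributional inequality. \citet{benko2024} give bounds for the same scheme, with the same factor $6$, for strongly convex potentials of polynomial growth. \citet{durmus2019} sum one-step inequalities like the ones below against the fixed measure $\pi$, which controls the distance to the target rather than to the flow.

The device of testing two EVIs at each other's points is not new. The closest precedent we know is the comparison of JKO schemes with steps $h$ and $h/2$ in \citet[Section 3.2.4 of the preprint]{ambrosio2013}, which \citet{aubin2025} extend to general costs and to splitting schemes that decrease the energy. Related stability estimates for JKO steps appear in \citet{carlen2013} and \citet{baradat2026}, and \citet[Section 5]{muratori2020} compare minimizing movements with a flow that is assumed to exist. The Langevin scheme can increase the relative entropy, and Bernton's theorem allows step-sizes that are not nested. Our observation is that neither matters if the exact flow takes the place of the finer scheme. One then needs no a priori estimate on the iterates, no interpolated EVI, no second step-size and no identification of a limit.

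Section \ref{sec:flow} recalls the standard facts we use about gradient flows, and Section \ref{sec:splitting} gives an inequality for each half of the algorithm. Section \ref{sec:plmc} states the theorem and Section \ref{sec:conclusion} concludes. The proof is in Appendix \ref{app:proofs}. Appendix \ref{app:existence}, which the proof does not use, recalls why the flow exists.

\subsection{Notation and definitions}

We write $\Ptwo$ for the probability measures on $\R^d$ with finite second moment, and $\W^2(\mu,\nu)$ for the minimum of $\mathbb{E}\|X-Y\|^2$ over couplings $X\sim\mu$, $Y\sim\nu$. The entropy is $\Ent(\mu)=\int\mu\log\mu\,dx$ if $\mu$ has a density and $+\infty$ otherwise, and the potential energy is $\V(\mu)=\int V d\mu$. Both map $\Ptwo$ into $(-\infty,+\infty]$. We abbreviate the relative entropy by
\[
\F(\mu)=\Ent(\mu|\pi)=\Ent(\mu)+\V(\mu)+\log Z\ \geq\ 0 .
\]
The Gaussian distribution $\mathcal{N}(0,2tI_d)$ is denoted by $\phi_t$. The point $\prox_V^h(x)$ is the minimizer of $y\mapsto 2hV(y)+\|x-y\|^2$, and the map $\prox_V^h$ is $1$-Lipschitz \citep[see e.g.][]{parikh2014}.

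\section{Wasserstein gradient flow}\label{sec:flow}

Let $\G$ be either $\Ent$ or $\F$. As in \citet{bernton2018}, a gradient flow of $\G$ is a continuous curve $\sigma:[0,\infty)\to\Ptwo$ such that, whenever $\G(\nu)<\infty$,
\begin{equation}\label{eq:evi}
\frac{d}{dt}\W^2(\sigma(t),\nu)\leq 2\left[\G(\nu)-\G(\sigma(t))\right]
\end{equation}
in the sense of distributions on $(0,\infty)$. For strongly convex $V$, his definition has a further non-negative term on the left. By the uniqueness below, it describes the same curve.

We quote the following background from \citet[Theorems 11.2.1 and 11.2.8]{ags2005}. It says nothing about the splitting scheme, and Bernton also takes it as known before stating his theorem.

\begin{theorem}\label{thm:background}
Each $\sigma_0\in\Ptwo$ is the starting point of exactly one gradient flow $\sigma$ of $\G$. The function $t\mapsto\G(\sigma(t))$ is non-increasing on $[0,\infty)$ and finite for $t>0$. For $\G=\Ent$, the flow is $\sigma(t)=\phi_t*\sigma_0$.
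\end{theorem}

On an interval $(a,b)$, the right side of \eqref{eq:evi} is therefore at most its value at $b$. Integrating gives, for $0\leq a<b$ and $\G(\nu)<\infty$,
\begin{equation}\label{eq:flow}
\W^2(\sigma(b),\nu)-\W^2(\sigma(a),\nu)\leq 2(b-a)\left[\G(\nu)-\G(\sigma(b))\right].
\end{equation}

\section{Operator splitting}\label{sec:splitting}

The algorithm treats the two parts $\V$ and $\Ent$ of the relative entropy separately. Each of its half-steps satisfies an inequality of the form \eqref{eq:flow}. Both inequalities are well known, and they are also where Bernton's proof starts. Fix $h>0$ and $\mu,\nu\in\Ptwo$.

\subsection{The transport step}

Let $p=\prox_V^h(x)$. Optimality means that $(x-p)/h$ is a subgradient of $V$ at $p$, so for every $y\in\R^d$,
\[
\|p-y\|^2-\|x-y\|^2=2\langle x-p,y-p\rangle-\|x-p\|^2\leq 2h\left[V(y)-V(p)\right].
\]
Put $\mu'=(\prox_V^h)_\#\mu\in\Ptwo$ and suppose that $\V(\nu)<\infty$. Integrating against an optimal coupling of $\mu$ and $\nu$ gives
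\begin{equation}\label{eq:transport}
\W^2(\mu',\nu)-\W^2(\mu,\nu)\leq 2h\left[\V(\nu)-\V(\mu')\right].
\end{equation}
Taking for $\nu$ a point mass shows that $\V(\mu')$ is always finite.

\subsection{The diffusion step}

Adding Gaussian noise follows the gradient flow of $\Ent$ exactly. Hence, if $\Ent(\nu)<\infty$, inequality \eqref{eq:flow} on $[0,h]$ reads
\begin{equation}\label{eq:diffusion}
\W^2(\phi_h*\mu,\nu)-\W^2(\mu,\nu)\leq 2h\left[\Ent(\nu)-\Ent(\phi_h*\mu)\right].
\end{equation}

\section{Proximal Langevin Monte Carlo}\label{sec:plmc}

The algorithm draws $X^0\sim\rho_0$ and sets $X^{k+1}=\prox_V^h(X^k)+\sqrt{2h}\,\eta^{k+1}$, with independent standard Gaussian vectors $\eta^k$. The laws of the iterates satisfy
\[
\rho_h^0=\rho_0,\qquad \rho_h^{k+1/2}=(\prox_V^h)_\#\rho_h^k,\qquad \rho_h^{k+1}=\phi_h*\rho_h^{k+1/2}.
\]
The discrete solution is $\rho^h(t)=\rho_h^{\lceil t/h\rceil}$, which equals $\rho_h^{k+1}$ on $(kh,(k+1)h]$.

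\subsection{Convergence analysis}

The splitting error is measured by the potential energy that the noise adds:
\[
\delta_h^{k+1}=\V(\rho_h^{k+1})-\V(\rho_h^{k+1/2}),\qquad \Delta_h^n=\sum_{k=1}^n\delta_h^k .
\]
These quantities lie in $[0,\infty]$, by Jensen's inequality and the finiteness of $\V(\rho_h^{k+1/2})$. The following is Theorem 4.1 of \citet{bernton2018}, with his constant $6$ replaced by $2$.

\begin{theorem}\label{thm:main}
Let $\rho(t)$ be the gradient flow of $\Ent(\cdot|\pi)$ started from $\rho_0\in\Ptwo$.
\begin{enumerate}
\item[(i)] If $h_m\Delta_{h_m}^m\to0$ and $mh_m\to T\in(0,\infty)$ as $m\to\infty$, then
\[
\sup_{t\in[0,T]}\W(\rho^{h_m}(t),\rho(t))\to0 .
\]
\item[(ii)] For all $h>0$, $n\geq1$ and $t\in[0,nh]$,
\[
\W(\rho^h(t),\rho(t))\leq\sqrt{2h\left(\Ent(\rho_0|\pi)+\Delta_h^n\right)} .
\]
\end{enumerate}
\end{theorem}

Unlike in the original statement, (ii) does not assume that a sequence as in (i) exists. Part (i) allows $\Ent(\rho_0|\pi)=\infty$, and so covers an algorithm started at a point.

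If $V$ is $\lambda$-strongly convex, then $\W(\rho(t),\pi)\leq e^{-\lambda t}\W(\rho_0,\pi)$ \citep[Theorem 11.2.1]{ags2005}. The triangle inequality then gives Bernton's corollary with the smaller constant.

\begin{corollary}
If $V$ is $\lambda$-strongly convex, then for all $h>0$, $n\geq1$ and $t\in[0,nh]$,
\[
\W(\rho^h(t),\pi)\leq\sqrt{2h\left(\Ent(\rho_0|\pi)+\Delta_h^n\right)}+e^{-\lambda t}\W(\rho_0,\pi).
\]
\end{corollary}

\subsection{Explicit rates}

Let $V=f+g$, where $\nabla f$ is $M$-Lipschitz and $g$ is $L$-Lipschitz. The noise in one step is centered and has second moment $2hd$, so $\delta_h^k\leq Mhd+L\sqrt{2hd}$, as in \citet[Section 4.2]{bernton2018}. For $t\leq T=nh$, Theorem \ref{thm:main} becomes
\[
\W^2(\rho^h(t),\rho(t))\leq 2h\,\Ent(\rho_0|\pi)+2T\left(Mhd+L\sqrt{2hd}\right),
\]
and the iteration counts derived there follow as before.

\section{Conclusion}\label{sec:conclusion}

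The error bound for proximal Langevin Monte Carlo comes down to one fact: the quantity $\W^2(\rho_h^k,\rho(kh))+2h\,\Ent(\rho(kh)|\pi)$ grows by at most $2h\delta_h^{k+1}$ in one step. This uses only \eqref{eq:flow}, \eqref{eq:transport}, \eqref{eq:diffusion} and $\F\geq0$, so it applies to any splitting in a metric space for which these inequalities hold. It does need the flow of the sum to exist, which is classical for the relative entropy. It therefore does not replace the abstract theorem of \citet{clement2011}, in which existence is part of the conclusion.

\appendix

\section{Proofs}\label{app:proofs}

We first compare the discrete solution with a gradient flow that may start anywhere, and then deduce the theorem.

\begin{lemma}[Comparison with the flow]\label{lem:comparison}
Let $\sigma$ be a gradient flow of $\F$. For all $h>0$, $n\geq1$ and $t\in[0,nh]$,
\[
\W^2(\rho^h(t),\sigma(t))\leq\W^2(\rho_0,\sigma(0))+2h\left[\F(\sigma(0))+\Delta_h^n\right].
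\]
\end{lemma}

\begin{proof}
We may assume that $t>0$ and that the right side is finite. By Theorem \ref{thm:background} and the finiteness of the $\delta_h^{k+1}$, every term below is then finite. Let $0\leq k<n$ and $0<s\leq h$, and put $\nu=\sigma(kh)$ and $\nu'=\sigma(kh+s)$. Apply \eqref{eq:transport} and \eqref{eq:diffusion} with test measure $\nu$, and \eqref{eq:flow} with test measure $\rho_h^{k+1}$:
\begin{align*}
\W^2(\rho_h^{k+1/2},\nu)-\W^2(\rho_h^{k},\nu)&\leq 2h\left[\V(\nu)-\V(\rho_h^{k+1})+\delta_h^{k+1}\right],\\
\W^2(\rho_h^{k+1},\nu)-\W^2(\rho_h^{k+1/2},\nu)&\leq 2h\left[\Ent(\nu)-\Ent(\rho_h^{k+1})\right],\\
\W^2(\rho_h^{k+1},\nu')-\W^2(\rho_h^{k+1},\nu)&\leq 2s\left[\F(\rho_h^{k+1})-\F(\nu')\right].
\end{align*}
Add the three lines and discard the term $-2(h-s)\F(\rho_h^{k+1})\leq0$. With
\[
E_k=\W^2(\rho_h^k,\sigma(kh))+2h\F(\sigma(kh)),
\]
the result is
\begin{equation}\label{eq:step}
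\W^2(\rho_h^{k+1},\nu')+2s\F(\nu')\leq E_k+2h\delta_h^{k+1}.
\end{equation}
For $s=h$ this says $E_{k+1}\leq E_k+2h\delta_h^{k+1}$. The right side of \eqref{eq:step} is therefore at most $E_0+2h\Delta_h^n$. Now choose $k$ and $s$ with $t=kh+s$, and use $\F(\nu')\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) is Lemma \ref{lem:comparison} with $\sigma=\rho$. For part (i), note that $h_m\to0$. If $\F(\rho_0)<\infty$, then (ii) gives
\[
e_m:=\sup_{t\in[0,mh_m]}\W(\rho^{h_m}(t),\rho(t))\to0 .
\]
Two boundary cases remain: $\F(\rho_0)$ may be infinite, and $mh_m$ may be smaller than $T$. Let $\omega$ be the modulus of continuity of $\rho$ on $[0,T+2]$.

If $\F(\rho_0)=\infty$, apply the lemma to $\sigma(t)=\rho(t+\varepsilon)$ with $0<\varepsilon<1$. Since $\F(\rho(\varepsilon))<\infty$, the triangle inequality gives $\limsup_m e_m\leq2\omega(\varepsilon)$. Letting $\varepsilon\to0$ shows that again $e_m\to0$.

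If $mh_m<T$, write $h=h_m$ and $u=(\lceil T/h\rceil-m)h$, which tends to $0$. For large $m$ and $t\in(mh,T]$, both $u$ and $t-u$ lie in $[0,mh]$. The measures $\rho^h(t)$ and $\rho^h(t-u)$ arise from $\rho^h(u)$ and $\rho_0$ by the same number of steps. A step does not increase $\W$, because $\prox_V^h$ is $1$-Lipschitz and two chains can share their noise. Hence
\[
\W(\rho^h(t),\rho(t))\leq\W(\rho^h(u),\rho_0)+\W(\rho^h(t-u),\rho(t))\leq2e_m+2\omega(u),
\]
which tends to $0$ uniformly in $t$.
\end{proof}

\section{Existence of the flow}\label{app:existence}

Bernton's proof constructs the gradient flow again as a by-product, when $\F(\rho_0)<\infty$, whereas we quoted its existence. The interpolation argument is not needed for this either. To show this, we recall the dyadic construction of \citet{ambrosio2013}.

Let $J_r\mu$ minimize $\F+\W^2(\cdot,\mu)/2r$. Since $\F$ is convex along generalized geodesics, the minimizer exists and, whenever $\F(\nu)<\infty$,
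\begin{equation}\label{eq:jko}
\W^2(J_r\mu,\nu)-\W^2(\mu,\nu)\leq2r\left[\F(\nu)-\F(J_r\mu)\right]
\end{equation}
\citep[Theorem 4.1.2 and Lemma 9.2.7]{ags2005}. Put $\sigma_r(jr)=J_r^j\rho_0$. As $J_r$ does not increase $\F$, summing \eqref{eq:jko} shows that $\sigma_r$ satisfies \eqref{eq:flow} with $\G=\F$ at multiples of $r$.

Let $h$ be a multiple of $r$. Take \eqref{eq:jko} with step $h$, $\mu=\sigma_h(kh)$ and $\nu=\sigma_r(kh)$, and add \eqref{eq:flow} for $\sigma_r$ on $[kh,(k+1)h]$ with $\nu=\sigma_h((k+1)h)$. Summing over $k$ gives
\[
\W^2(\sigma_h(t),\sigma_r(t))\leq2h\left[\F(\rho_0)-\F(\sigma_r(t))\right]\leq2h\F(\rho_0)
\]
at multiples $t$ of $h$. By completeness, $\sigma_{2^{-i}}(t)$ has a limit $\sigma(t)$ at each dyadic $t$. By lower semicontinuity of $\F$, the limit satisfies $\F(\sigma(t))\leq\F(\rho_0)$ and \eqref{eq:flow} at dyadic times.

Choosing $\nu=\sigma(a)$ gives $\W^2(\sigma(b),\sigma(a))\leq2(b-a)\F(\rho_0)$. So $\sigma$ extends continuously to $[0,\infty)$, and \eqref{eq:flow} persists by lower semicontinuity. Finally, take $a=b-\varepsilon$ in \eqref{eq:flow}, divide by $\varepsilon$ and let $\varepsilon\to0$ in the sense of distributions. This gives \eqref{eq:evi}.

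\end{document}
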